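# On the Minimization of the $\ell_2$-norms of the Powers of the SOR and MSOR Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Golub and de Pillis asked which relaxation parameters minimize the $\ell_2$-norm of the $k$-th power of the SOR and MSOR operators of a positive definite matrix with property "A". Hadjidimos and Neumann gave the answer for $k=1$. We treat higher powers, in the worst case over all matrices with a given Jacobi spectral radius $\rho$.

For SOR, and for every $k$ and $\rho$, each minimizer is either a root of an explicit polynomial, which is their quartic when $k=1$, or one of at most $k/2$ equal-ripple points. For MSOR we assume that $\rho$ is bounded away from $0$ and that $k/\sqrt{1-\rho^2}$ is sufficiently large. The minimizers are then found among at most three pairs, each the unique solution of two explicit equations in a stated region, and the minimum is exactly $(\hat\omega_2-1)^k$. In the same range we obtain the sharp asymptotic value of both minima and locate a jump of the optimal parameters. If $k\sqrt{1-\rho^2}\le X_0<\pi/2$ and $\rho$ is close enough to $1$, the solutions are also optimal for each individual matrix.

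**Subject Classification:** 65F10

**Keywords:** SOR, MSOR, spectral norm, matrix powers, optimal parameters

## 1 Introduction and Preliminaries

The error after $k$ steps of a stationary iteration is controlled by the norm of the $k$-th power of the iteration matrix. Golub and de Pillis [2] asked for the SOR and MSOR parameters which make this norm smallest when

$$A=\begin{bmatrix}I&-M\\-M^T&I\end{bmatrix},\qquad \rho:=\|M\|_2\in(0,1).\tag{1.1}$$

Put $t=\rho^2$ and $\varepsilon=\sqrt{1-t}$. They showed that the MSOR operator $\mathcal L_{\omega_1,\omega_2}$ is orthogonally similar to a direct sum of blocks

$$\Delta(x)=\begin{bmatrix}1-\omega_1&\omega_1\sqrt x\\ \omega_2(1-\omega_1)\sqrt x&1-\omega_2+\omega_1\omega_2x\end{bmatrix},$$

where $x$ runs over the squared singular values $s_i^2$ of $M$, and possibly of scalars $1-\omega_1$ or $1-\omega_2$. The SOR operator is $\mathcal L_\omega=\mathcal L_{\omega,\omega}$. Let

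$$\sigma(x)=\|\Delta(x)^k\|_2,\qquad E=\sigma(t),\qquad N(\omega_1,\omega_2)=\max_{0\le x\le t}\sigma(x).$$

Thus $N$ is the largest value of $\|\mathcal L_{\omega_1,\omega_2}^k\|_2$ over all matrices (1.1) with the given $\rho$. This is the "virtual" point of view of [3] and [8]. The questions are the following.

**Problem I.** Minimize $N(\omega,\omega)$ over $\omega\in(0,2)$.

**Problem II.** Minimize $N(\omega_1,\omega_2)$ over $(\omega_1,\omega_2)\in(0,2)^2$.

Both minima are attained and are less than $1$. Indeed, $N\ge\sigma(0)\ge1$ on the boundary, while $N(\omega,\omega)<1$ for small $\omega>0$.

For $k=1$, Hadjidimos and Neumann [3] solved both problems, completing work of Young [8]. The solution of Problem I is a root of a quartic. That of Problem II is $(\frac1{1+t},\frac1{1-t})$ for $t\le\frac13$ and $(\frac4{5+t},\frac4{3-t})$ for $t\ge\frac13$. Milléo, Yin and Yuan [6] and Hadjidimos and Stratis [4] extended the minimization of the first power to other Jacobi spectra. For higher powers, the norm at Young's parameter $\omega_b=2/(1+\varepsilon)$ is classical [1], [8]. Wachspress [7] and Kincaid [5] studied norms at other parameters, and the idea that a value somewhat above $\omega_b$ may be preferable in a finite run belongs to this older literature. We know of no earlier determination of the minimizers for $k\ge2$.

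Section 2 reduces Problem I to a finite list of candidates for all $k$ and $\rho$. Section 3 solves Problem II when $\rho$ is bounded away from $0$ and $k/\varepsilon$ is large. This covers every $k$ if $\rho$ is close to $1$, and all large $k$ for any fixed $\rho$. Section 4 shortens the list for Problem I to at most three candidates in the same range, and then treats individual matrices. Section 5 discusses the consequences.

We start with a formula for $\sigma$. Formulas of this kind are known (compare [5], [8]), and we include the short proof. Put

$$P=\omega_1\omega_2,\qquad d=(1-\omega_1)(1-\omega_2),\qquad \nu=P+\omega_1-\omega_2 .$$

The block $\Delta(x)$ has determinant $d$, trace $\tau=1+d-P(1-x)$, and characteristic polynomial

$$\chi(y)=(y-1+\omega_1)(y-1+\omega_2)-Pxy.\tag{1.2}$$

Let $\lambda_1,\lambda_2$ be its eigenvalues and let $u=\sum_{i=0}^{k-1}\lambda_1^i\lambda_2^{k-1-i}$, which is a polynomial in $\tau$ and $d$.

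**Lemma 1.1.** *We have $\sigma=\frac12(\sqrt F+\sqrt{F+4d^k})$, where*

$$F=u^2\big[(Px+\omega_1-\omega_2)^2+(1-d)^2x\big]=u^2(\tau^2-4d+\nu^2x).\tag{1.3}$$

*If the eigenvalues are real, then $\Delta(x)^k$ is orthogonally similar to*

$$\begin{bmatrix}\lambda_1^k&u\nu\sqrt x\\0&\lambda_2^k\end{bmatrix}.\tag{1.4}$$

*Proof.* For a real $2\times2$ matrix $Y$ let $g(Y)=[(Y_{22}-Y_{11})^2+(Y_{12}+Y_{21})^2]^{1/2}$. Then $g(Y)^2=\|Y\|_F^2-2\det Y$, so $\|Y\|_2^2-g(Y)\|Y\|_2=\det Y$. By the Cayley–Hamilton theorem, $\Delta^k-u\Delta$ is scalar, and hence $g(\Delta^k)=|u|g(\Delta)$. This gives (1.3). For (1.4), triangularize $\Delta$ and note that $|\Delta_{12}-\Delta_{21}|=|\nu|\sqrt x$ is an orthogonal invariant. $\square$

By (1.3), arranging the parameters so that $\omega_1\le\omega_2$ does not increase $\sigma$.

If $1<\omega_1\le\omega_2$ and $d<1$, we write

$$\omega_1=1+e^{-\Gamma-\eta},\qquad \omega_2=1+e^{-\Gamma+\eta},\qquad C=\cosh\Gamma,\qquad c=\cosh\eta,$$

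with $\Gamma>0$ and $\eta\ge0$. It is convenient to allow $\omega_2\ge2$ here. In the variable $\xi=xC-(1-x)c$, Lemma 1.1 reads

$$\log\sigma=-k\Gamma+h,\qquad \sinh^2h=W:=U_{k-1}(\xi)^2\,[\xi^2-1+K(\xi+c)],\qquad K=\frac{(C+e^{-\eta})^2}{C+c},\tag{1.5}$$

where $h\ge0$ and $U_{k-1}$ is the Chebyshev polynomial of the second kind. For $\xi=\cos\theta$ with $0<\theta<\pi$,

$$W=V\sin^2k\theta,\qquad 1+V=\frac{K(\xi+c)}{1-\xi^2}.\tag{1.6}$$

The endpoint $x=t$ corresponds to

$$\xi_t=tC-\varepsilon^2c,\tag{1.7}$$

and we write $\xi_t=\cos\vartheta$ when $|\xi_t|\le1$. Young's parameter is $\omega_b=1+e^{-\Gamma_b}$, where $t\cosh\Gamma_b=1+\varepsilon^2$ and $t\sinh\Gamma_b=2\varepsilon$.

For $1\le j\le k-1$, let $H_j$ be the maximum of $\sigma$ on the *$j$-th arch* $j\pi/k\le\theta\le(j+1)\pi/k$. We call the parameters **$j$-balanced** if

$$(j-\tfrac12)\pi/k<\vartheta<j\pi/k\qquad\text{and}\qquad E=H_j .$$

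We shall use the following consequence of compactness several times. If a smooth family of functions on a compact interval has a positive parameter derivative at every maximizer, then a small decrease of the parameter lowers the maximum.

## 2 The Minimization of the $\ell_2$-norm of the Powers of the SOR Operator

In this section $\omega_1=\omega_2=\omega$, and primes denote derivatives with respect to $\omega$. With $u$ evaluated at $x=t$, define the polynomials

$$v=\omega u,\qquad G=t\omega^2+(2-\omega)^2,\qquad J=v'G+\tfrac12vG',$$

$$f_k=2ktvGJ-t(\omega-1)J^2+4k^2(\omega-1)^{2k-1}G.$$

Since $f_k(0)=-16k^2\varepsilon^2$, the polynomial $f_k$ is not zero. For $k=1$,

$$\tfrac14f_1=(t^2+t^3)\omega^4+(1-4t^2)\omega^3+(4t^2+4t-5)\omega^2+8(1-t)\omega-4(1-t),$$

which is the quartic of [3, Theorem 2.4].

**Theorem 2.1.** *Let $k\ge1$ and $0<\rho<1$. For each integer $1\le j\le k/2$ there is at most one $j$-balanced parameter $\omega^{(j)}$. Every minimizer in Problem I is a root of $f_k$ or one of these $\omega^{(j)}$, and the minimum is the value of $E$ there.*

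The proof rests on four lemmas.

**Lemma 2.2.** *A critical point of $E$ at which $u\ne0$ is a root of $f_k$. In $(0,1)$, every root of $f_k$ is a critical point of $E$.*

*Proof.* Put $r=\omega-1$. At $x=t$ we have $F=tv^2G$ and $F'=2tvJ$. If $\underline E$ is the smaller singular value of $\Delta(t)^k$, then $E$ and $-\underline E$ are the roots of $y^2-\sqrt F\,y-r^{2k}=0$. Both satisfy

$$(2y-\sqrt F)\,y'=y(\sqrt F)'+2kr^{2k-1}.$$

Multiplying the two relations gives

$$G\,(F+4r^{2k})\,E'\underline E'=r^{2k-1}f_k.\tag{2.1}$$

This proves the first assertion for $r\ne0$. At $r=0$, the equation $E'=0$ gives $J=0$, and so $f_k=0$.

For $\omega<1$ write $1-\omega=e^{-2\gamma}$ and $\sinh\phi=\rho\sinh\gamma$. Lemma 1.1 gives

$$E=e^{-2k\gamma+h},\qquad \underline E=e^{-2k\gamma-h},\qquad \sinh h=\sinh(2k\phi)\sqrt{1+t^{-1}\tanh^2\phi}.\tag{2.2}$$

Hence $\underline E'<0$, and (2.1) yields the converse. $\square$

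For $\omega>1$, formulas (1.5)–(1.7) become

$$W=U_{k-1}(\xi)^2(1+\xi)(C+\xi),\qquad V=\frac{C+\xi}{1-\xi},\qquad 1+\xi_t=t(1+C).\tag{2.3}$$

All zeros of $W$ are real, so $\log W$ is strictly concave on each zero-free subinterval of $(-1,\infty)$. Also $V$ increases with $\xi$, so $H_1>H_2>\cdots$.

**Lemma 2.3.** *At a minimizer, $N=E$, $u\ne0$ at $x=t$, and $E'\le0$. Either $E'=0$, or the minimizer is $j$-balanced for some $j$.*

*Proof.* Let $\omega\le\omega_b$. For $\omega\le1$, $u$ is nonnegative and nondecreasing in $x$. For $1<\omega\le\omega_b$ we have $\xi_t\ge1$, so $|U_{k-1}(\xi)|\le U_{k-1}(\xi_t)$. In both cases $x=t$ is the only maximizer of $F$, and $\partial_xF>0$ there. Thus $N=E$ near $\omega$, and a minimizer in this range has $E'=0$.

Now let $\omega>\omega_b$. At fixed $\xi\in(-1,1)$ with $W>0$,

$$\partial_\Gamma\log\sigma=-k+\frac{\tanh h\,\sinh\Gamma}{2(C+\xi)},\qquad \tanh h\le\min\{1,\ k(C+\xi)\}.$$

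The fraction is at most $k\sqrt3/2$. To see this, use the second bound for $\tanh h$ if $C\le2$ and the first if $C\ge2$. Therefore $\partial_\omega\sigma>0$ at every maximizer which is stationary in $x$.

The point $x=0$ is not a maximizer, since $W=0$ there. Consequently, at a minimizing $\omega$ the point $x=t$ must be a maximizer, with $\partial_\xi W>0$ and $E'\le0$. If it is the only one, then $N=E$ nearby and $E'=0$.

Otherwise choose $j$ with $(j-1)\pi/k<\vartheta<j\pi/k$. By log-concavity there is no second maximizer with $\theta\le j\pi/k$. Hence $j\le k-1$ and $E=H_j$. At $\theta=(j-\frac12)\pi/k$ we have $W=V$, so $\sigma>H_j$ there. This point must therefore lie outside the admissible range, that is, $\vartheta>(j-\frac12)\pi/k$. $\square$

**Lemma 2.4.** *If $\omega$ is $j$-balanced and $j>k/2$, then $E'>0$.*

*Proof.* Here $\vartheta>\pi/2$. We use $\vartheta$, which increases with $\omega$, as the variable. At $x=t$,

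$$\cosh\frac\Gamma2=\frac1\rho\cos\frac\vartheta2,\qquad 1+V=\frac1t\cot^2\frac\vartheta2 .$$

Therefore

$$\frac{d\log E}{d\vartheta}=k\tan\frac\vartheta2\coth\frac\Gamma2+\tanh h\Big(k\cot k\vartheta-\frac{1+V}{V\sin\vartheta}\Big).$$

The quotient $V/(1+V)=(C+\xi_t)/(C+1)$ is at least $\tanh^2h$ and at least $\tanh^2(\Gamma/2)$. With $\beta=\tanh h\,|\cot k\vartheta|$ we obtain

$$\tanh\frac\Gamma2\cdot\frac{d\log E}{d\vartheta}\ \ge\ k\tan\frac\vartheta2-k\beta-\frac1{\sin\vartheta}.\tag{2.4}$$

Comparison with the midpoint of the $j$-th arch gives $1+W\ge(C+1)/2$. Hence

$$\beta^2=\frac{1+V}{1+W}-1\le\cot^2\frac\vartheta2 .$$

The right side of (2.4) is thus at least $(-2k\cos\vartheta-1)/\sin\vartheta$, which is positive if $\cos\vartheta<-1/(2k)$.

In the remaining case $\vartheta\le\pi/2+\pi/(6k)$, because $\sin(\pi/6k)\ge1/(2k)$. This forces $j=(k+1)/2$, so $k\ge3$ and $\beta\le\tan(\pi/6)$. The right side of (2.4) is then at least $3(1-1/\sqrt3)-6/\sqrt{35}>0$. $\square$

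**Lemma 2.5.** *For $1\le j\le k/2$ there is at most one $j$-balanced $\omega$.*

*Proof.* Let $p$ be the value of $\xi$ at which $H_j$ is attained. We claim that $p\ge-C/2$. If $k\ge3$, the monotonicity of $V$ gives

$$p\ge\cos\big((j+\tfrac12)\pi/k\big)\ge-\sin(\pi/2k)\ge-\tfrac12 .$$

If $k=2$, only $C<2$ needs attention. Then $\partial_\xi\log W=\frac2{2-C}-\frac2C>0$ at $\xi=-C/2$, and the claim follows.

Put $D=\log W(\xi_t)-\log W(p)$. For $(j-\frac12)\pi/k<\vartheta<j\pi/k$ we have $\xi_t>0$, and $\partial_\xi\log W>\partial_\xi\log V$ at $\xi_t$. By (2.3),

$$(C+\xi_t)\frac{dD}{dC}>\frac{1+\xi_t}{1-\xi_t}-\frac{\xi_t-p}{C+p}=\frac{C+2p+\xi_t^2+(C-1)\xi_t}{(1-\xi_t)(C+p)}>0 .$$

So $D$ vanishes at most once. $\square$

*Proof of Theorem 2.1.* By Lemmas 2.3 and 2.4, a minimizer has $N=E$ and is either critical for $E$ or $j$-balanced with $j\le k/2$. Apply Lemma 2.2 in the first case and Lemma 2.5 in the second. $\square$

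## 3 The Minimization of the $\ell_2$-norm of the Powers of the MSOR Operator

Set

$$\ell=\log\frac k\varepsilon,\qquad \Phi=\frac2\rho\sqrt{\frac{2ek}{\varepsilon}}\;(\omega_b-1)^k,\qquad j_*=\frac{\sqrt{2k\varepsilon}}\pi .$$

Let $\mathcal J$ be the set of positive integers with $j_*-\frac34<j<j_*+\frac54$. It has at most two elements. Let

$$\mathcal Q=\{(\omega_1,\omega_2):\ |\nu|\le\delta,\ \ 2-\delta\le\omega_2\le2\},$$

where $\delta>0$ is a small absolute constant chosen in Lemma 3.6. This is a one-sided neighborhood of $(\frac23,2)$.

**Theorem 3.1.** *For every $\rho_0\in(0,1)$ there is an $L$ such that the following holds whenever $\rho\ge\rho_0$ and $k/\varepsilon\ge L$.*

*(a) If $\Phi\ge\frac12$, exactly one pair in $\mathcal Q$ satisfies*

$$E=(\omega_2-1)^k,\qquad \partial E/\partial\omega_1=0.\tag{3.1}$$

*(b) If $\Phi\le2$, then for each $j\in\mathcal J$ exactly one $j$-balanced pair with $0\le\eta\le\ell/k$ satisfies $E=(\omega_2-1)^k$.*

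*(c) At each of these at most three pairs, $N=(\omega_2-1)^k$. The minimizers in Problem II are precisely those among them with the smallest $\omega_2$.*

*(d) As $k/\varepsilon\to\infty$, uniformly for $\rho\ge\rho_0$, the minimum is $(1+o(1))\min\{1,\Phi\}$.*

It suffices to consider an arbitrary sequence of pairs $(k,\rho)$ with $\rho\ge\rho_0$ and $\ell\to\infty$, and to prove the assertions eventually along a subsequence. The lemmas below are to be read in this sense. Implied constants may depend on $\rho_0$, and $a\gtrsim b$ means $b=O(a)$.

Put $X=k\varepsilon$. Since $\Gamma_b\asymp\varepsilon$ and $\varepsilon^2=Xe^{-\ell}$, we have the following facts.

- If $\Phi\le2$, then $k\Gamma_b\ge\ell/2$, so $X\to\infty$.
- If $X\to\infty$, then $\ell\le2\log k$, so $\ell/k\to0$.
- If $\Phi\ge\frac12$, then $X=O(\ell)$.
- If $X\le\ell^3$, then $\varepsilon\to0$ and $k\varepsilon^2\to0$.

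Let $\vartheta_*=\sqrt{2\varepsilon/k}=\pi j_*/k$ and $y=\vartheta/\vartheta_*$. Regard $\Gamma$ as a function of $(\vartheta,\eta)$ through (1.7), and define

$$\mathcal U=\{\tfrac12\le y\le2,\ \ 0\le\eta\le\ell/k\},\qquad R=\max_{\vartheta\le\theta\le\vartheta+\pi/k}\sigma .$$

**Lemma 3.2.** *If $X\to\infty$, then uniformly on $\mathcal U$,*

$$N=\max\{(\omega_2-1)^k,R\},\qquad R\sim\Phi\,y^{-1}e^{(y^2-1)/2}.$$

*Moreover, $\sin^2k\theta\to1$ at the points where $R$ is attained.*

*Proof.* By (1.7),

$$t(C-\cosh\Gamma_b)=\cos\vartheta-1+\varepsilon^2(c-1).\tag{3.2}$$

On $\mathcal U$ the right side is $-(y^2+o(1))\varepsilon/k$. As $t(\cosh\Gamma_b-1)=2\varepsilon^2$, it follows that

$$t\sinh\Gamma=2\varepsilon\big(1+O(1/X)\big),\qquad k(\Gamma_b-\Gamma)=\tfrac12y^2+o(1),\qquad K\sim2/t.\tag{3.3}$$

Since $k\vartheta\to\infty$, we have $V\sim4/(t\vartheta^2)\asymp e^\ell$ throughout $[\vartheta,\vartheta+\pi/k]$. Thus $R\sim4e^{-k\Gamma}/(\rho\vartheta)$, and the assertions about $R$ follow. The function $V$ increases with $\xi\ge0$, so $R$ is also the maximum of $\sigma$ over $0\le\xi\le\xi_t$.

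For $-1\le\xi\le0$, (1.6) gives $W\le K+Kk^2(c-1)=O(\ell^2)$. For $\xi=-\cosh\psi$ with $0<\psi\le\eta$,

$$W=\sinh^2k\psi\,\Big[1+K\,\frac{c-\cosh\psi}{\sinh^2\psi}\Big].$$

This is again $O(\ell^2)$ if $k\psi\le K$. At all these points $\sigma<R$.

If $k\psi>K$, put $D=k(\eta-\psi)$. From $c-\cosh\psi\le2\eta(\eta-\psi)$ and $K\ge1$, the bracket is at most $1+2D+2D^2\le e^{2D}$. Hence $W\le\sinh^2k\eta$. This is the value of $W$ at $x=0$, where $\sigma=(\omega_2-1)^k$. $\square$

The next lemma confines the minimizers of both problems to two regimes.

**Lemma 3.3.** *Along a subsequence, a minimizer in Problem I or II with $\omega_1\le\omega_2$ is of one of the following types.*

- *Short: $X\le\ell^3$, the eigenvalues of $\Delta(t)$ are real, and the larger one, $\lambda$, is positive with $\lambda^k\to1$. Moreover, $N\to1$ and $\Phi\ge1-o(1)$.*
- *Long: $X\to\infty$, $\omega_1>1$, $y\to1$ and $k\eta\le\ell/2+O(1)$. Moreover, $N\sim\Phi$ and $\Phi\le1+o(1)$.*

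*Proof.* The minimum satisfies

$$N<1,\qquad N\le(1+o(1))\Phi.\tag{3.4}$$

The second inequality is trivial if $\Phi>2$. Otherwise it follows from Lemma 3.2 with $\eta=0$ and $y=1$. In either type, the bound on $\Phi$ follows from (3.4) and the assertion on $N$.

Let $e^{-\mu}$ be the larger of the spectral radii of $\Delta(0)$ and $\Delta(t)$. Since $N\ge e^{-k\mu}$,

$$\mu\ge\Gamma_b-O(\ell/k),\qquad\text{and so}\quad\mu\ge(1-o(1))\Gamma_b\quad\text{if }X>\ell^3.\tag{3.5}$$

*Case 1: $\omega_1\le1$.* At $x=t$, (1.2) gives $\chi(1-\omega_2\varepsilon^2)=-\omega_2^2t\varepsilon^2(1-\omega_1)\le0$. So the eigenvalues are real and $\lambda\ge1-\omega_2\varepsilon^2$. If $X\le\ell^3$, the minimizer is short. Otherwise, $\omega_2\le1+e^{-\mu}$ gives $e^{-\mu}\ge t/(1+\varepsilon^2)$. Then $\mu\le\log\cosh\Gamma_b\le\Gamma_b\tanh\Gamma_b$, which contradicts (3.5) because $\Gamma_b=O(1)$.

*Two estimates for $\omega_1>1$.* Define $\phi\ge0$ by $\cosh\phi=\max\{\xi_t,1\}$.

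If $X>\ell^3$, put $m=\max\{\phi,\eta\}$, so that $\Gamma=\mu+m$. By (1.7), $C\le\cosh\Gamma_b\cosh m$, that is,

$$\cosh\mu+\sinh\mu\tanh m\le\cosh\Gamma_b .$$

Together with (3.5), this gives

$$m=O(\ell/k),\qquad k(\Gamma-\Gamma_b)\le O(km^2/\varepsilon)=o(1).\tag{3.6}$$

If $X\le\ell^3$, define $\tilde\Gamma>0$ by $\cosh\tilde\Gamma=1/(1-2\varepsilon^2)$. From $c<C$ and (1.7),

$$\xi_t\ge(1-2\varepsilon^2)C,\qquad C\le\cosh\tilde\Gamma\cosh\phi,\qquad k(\tilde\Gamma-\Gamma_b)=O(k\varepsilon^3)=o(1).\tag{3.7}$$

*Case 2: $\omega_1>1$ and $\xi_t>1$.* Now $\lambda=e^{-a}$ with $a=\Gamma-\phi>0$. Since $\nu=1+d+2(\omega_1-1)\ge1$, (1.4) gives $E\ge\rho u$. We show that

$$E\gtrsim ke^{-k\Gamma_b}\quad\text{and}\quad X\to\infty,\tag{3.8}$$

unless the minimizer is short. This suffices, because (3.8) implies $N/\Phi\gtrsim\sqrt X\to\infty$, contrary to (3.4).

If $X>\ell^3$, then (3.8) follows from $u\ge ke^{-k\Gamma}$ and (3.6). Let $X\le\ell^3$. If $ka\to0$ the minimizer is short, so we may suppose that $ka$ is bounded away from $0$. By (3.7), $\cosh a+\sinh a\tanh\phi\le\cosh\tilde\Gamma$. Therefore $D:=k(\tilde\Gamma-a)\ge0$ and

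$$k\tanh\phi\le2D\Big(1+\frac D{ka}\Big).$$

The inequality $\sum_{i<k}q^i\ge k/(1+k(1-q))$, valid for $0\le q\le1$, applied with $q=e^{-2\phi}$, gives

$$u\ge\frac{ke^{-ka}}{1+2k\tanh\phi}\gtrsim ke^{-k\Gamma_b}\frac{e^D}{1+D+D^2}\gtrsim ke^{-k\Gamma_b}.$$

Also $k\to\infty$, since $a\le\tilde\Gamma\to0$. Hence $E<1$ forces $X\to\infty$, and (3.8) holds.

*Case 3: $\omega_1>1$ and $\xi_t\le1$.* By (3.5)–(3.7), in both ranges of $X$,

$$\vartheta\to0,\qquad\eta\to0,\qquad X\eta^2\to0,\qquad k\Gamma\le k\Gamma_b+o(1).$$

If $k$ were constant along a subsequence, (1.5) would give $E\to2k+\sqrt{4k^2+1}>1$. So $k\to\infty$. Choosing $\theta\in[\vartheta,\vartheta+\pi/k]$ with $\sin^2k\theta=1$, we get

$$N\ge(1-o(1))\frac{4e^{-k\Gamma}}{\rho(\vartheta+\pi/k)}.$$

Thus $k\Gamma\to\infty$ and $X\to\infty$. The convexity of $\cosh$ and (3.2) give $k(\Gamma_b-\Gamma)\ge(1-o(1))y^2/2-o(1)$, so

$$\frac N\Phi\ge(1-o(1))\,\frac{\exp\big(\frac12[(1-o(1))y^2-1]\big)}{y+1/j_*}.$$

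The function $y^{-1}e^{(y^2-1)/2}$ has its unique minimum, $1$, at $y=1$. By (3.4), $y\to1$ and $N\sim\Phi$. Finally, $e^{k\eta}\le Ne^{k\Gamma}=O(e^{\ell/2})$, so the minimizer is long. $\square$

For the next two lemmas, write

$$\log V=-2\log\theta+\Lambda(\theta,\Gamma,\eta).\tag{3.9}$$

By (1.6), $\Lambda$ is analytic near $\theta=\eta=0$ and even in $\theta$. On $\mathcal U$, for $\theta=O(\vartheta_*)$, its derivatives of order at most two are bounded. Moreover, $\Lambda_\theta=O(\theta)$ and $\Lambda_\eta=-t+o(1)$. Where $\sin^2k\theta\ge\frac12$, we also have $\tanh h=1-O(\vartheta_*^2)$ and $\partial_\theta^2\log W<0$.

**Lemma 3.4.** *A long minimizer in either problem is $j$-balanced for some $j\in\mathcal J$. In Problem II it also satisfies $E=(\omega_2-1)^k$.*

*Proof.* *Step 1: in Problem II, $R=(\omega_2-1)^k$.* If $R$ were smaller, a slight decrease of $\omega_2$ would lower $N$. Suppose that $R$ is larger, and increase $\eta$ with $\vartheta$ fixed. Then $\Gamma$ does not decrease. At the points where $R$ is attained, with $\theta$ fixed, we have $\partial_\Gamma\log\sigma=-k+O(1)<0$ and $\partial_\eta\log\sigma<0$. Again $N$ would be lowered. So equality holds, and in particular $k\eta=\ell/2+O(1)$.

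*Step 2: a path through the minimizer.* Keep $\eta=0$ in Problem I and keep $\omega_2$ fixed in Problem II. Let $\vartheta$ vary by at most $\pi/k$ from its optimal value $\hat\vartheta$. With dots denoting $d/d\vartheta$, (1.7) and (3.3) give

$$\dot\Gamma=-\frac{\sin\vartheta}{t\sinh\Gamma-\varepsilon^2\sinh\eta}=-\frac\vartheta{2\varepsilon}\big(1+o(1/j_*)\big),\qquad\ddot\Gamma=O(1/\varepsilon).\tag{3.10}$$

Here we used that $1/X$, $\vartheta_*^2$ and $\varepsilon\ell/k=\ell e^{-\ell}$ are all $o(1/j_*)$. As $\dot\Gamma=o(1)$, the path stays in $\mathcal U$.

On this path $R$ is smallest at $\hat\vartheta$. In Problem I this holds because $N=R$. In Problem II, a point with smaller $R$ would allow a further decrease of $\omega_2$, and so of $N$.

*Step 3: the minimizer is balanced.* At the maximizers in $[\hat\vartheta,\hat\vartheta+\pi/k]$, the derivative of $\log\sigma$ along the path at fixed $\theta$ is $(-k+O(1))\dot\Gamma>0$. The right endpoint is not a maximizer, because $V$ decreases with $\theta$. As in Lemma 2.3, $\theta=\hat\vartheta$ must be a maximizer, with $\partial_\theta W<0$.

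If it were the only one, then $R=E$ near $\hat\vartheta$. But (3.9), (3.10) and $\sin^2k\hat\vartheta\to1$ give

$$\frac{d^2\log E}{d\vartheta^2}=-k^2(1+o(1))+O(k/\varepsilon)<0,$$

which is impossible at a minimum. So there is a second maximizer. Since $\partial_\theta^2\log W<0$ where $\sin^2k\theta\ge\frac12$, it lies in the next arch, say the $j$-th. Then $E=R=H_j$, and the monotonicity of $V$ gives $\hat\vartheta>(j-\frac12)\pi/k$ as before. Moreover, $k\hat\vartheta/\pi=j-\frac12+o(1)$.

*Step 4: the index.* We compare $\hat\vartheta$ with $\hat\vartheta\pm\pi/k$, using the periodicity of $\sin^2k\theta$. Put $w=k\vartheta/\pi$. For fixed $s\in[0,1]$ and $S\in[\frac12,1]$, consider along the path

$$Z(w)=-k\Gamma+\operatorname{arsinh}\sqrt{S\,V|_{\theta=\vartheta+s\pi/k}}\;.$$

Since $w\sim j_*$, (3.9) and (3.10) give, uniformly in $s$ and $S$,

$$Z'(w)=\frac w{j_*^2}-\frac1{w+s}+o(j_*^{-2}).$$

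Integrating on either side of $\hat w=j-\frac12+o(1)$, we obtain

$$Z(\hat w)-Z(\hat w-1)\ge\frac{j-1}{j_*^2}-\frac1{j-1}+o(j_*^{-2}),$$

$$Z(\hat w+1)-Z(\hat w)\le\frac j{j_*^2}-\frac1{j+1}+o(j_*^{-2}).$$

If $j\ge j_*+\frac54$, the first difference is positive. If $j\le j_*-\frac34$, the second is negative. In either case, choose $s$ and $S=\sin^2k\theta$ from a point where $R$ is attained for the shifted parameter. Then $\log R$ at that parameter is less than $Z(\hat w)$, which by periodicity is at most $\log R$ at $\hat\vartheta$. This contradicts Step 2. $\square$

**Lemma 3.5.** *Let $X\to\infty$ and $j\in\mathcal J$. Exactly one $j$-balanced pair with $0\le\eta\le\ell/k$ has $E=(\omega_2-1)^k$, and $N=E$ at this pair.*

*Proof.* The pairs in question lie in $\mathcal U$. Let $W_j$ be the maximum of $W$ on the $j$-th arch. It is attained at a unique nondegenerate point, so it depends smoothly on the parameters. Put $D(\vartheta,\eta)=\log W(\xi_t)-\log W_j$.

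The function $D$ is positive at $\vartheta=(j-\frac12)\pi/k$ and tends to $-\infty$ as $\vartheta\to j\pi/k$. Both partial derivatives of $\Gamma(\vartheta,\eta)$ are $o(1)$. Hence, between these two values,

$$D_\vartheta=2k\cot k\vartheta-2/\vartheta+O(1)\le-1/\vartheta,\qquad D_\eta=O(1).$$

The $j$-balanced pairs therefore form a curve $\vartheta=\vartheta_j(\eta)$ with bounded slope. On this curve the remaining equation is $k\eta=\operatorname{arsinh}\sqrt{W_j}$. Its right side equals $\ell/2+O(1)$ and has derivative $O(1)$, so there is exactly one solution in $[0,\ell/k]$. Finally, $\sigma$ decreases on $[\vartheta,j\pi/k]$, so $R=E$, and Lemma 3.2 gives $N=E$. $\square$

We turn to the short minimizers.

**Lemma 3.6.** *There is an absolute $\delta>0$ with the following property. If $k\varepsilon^2\to0$, then $N=\max\{(\omega_2-1)^k,E\}$ on $\mathcal Q$, and (3.1) has exactly one solution in $\mathcal Q$. It is the only minimizer of $N$ on $\mathcal Q$, and $-\log N\sim k\varepsilon^2$ there.*

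*Proof.* On $\mathcal Q$, the numbers $d$, $\tau(0)$ and $\tau(t)$ are within $O(\delta)+o(1)$ of $-\frac13$, $-\frac23$ and $\frac23$. The determinant does not depend on $x$, so $\sigma(x)$ is an increasing function of

$$T(x)=\|\Delta(x)^k\|_F^2=\lambda_1^{2k}+\lambda_2^{2k}+u^2\nu^2x .$$

As $d<0$, both $u^2$ and $\lambda_1^{2k}+\lambda_2^{2k}$ are even polynomials in $\tau$ with nonnegative coefficients. Thus $T(x)\le T(t)$ whenever $\tau(x)\ge-\tau(t)$.

The other values of $x$, if any, form an initial interval on which $\lambda_1$ is near $\frac13$ and $\lambda_2$ is near $-1$. There

$$\frac{\lambda_1^k+\lambda_2^k}u=-(\lambda_1-\lambda_2)\frac{1+(\lambda_1/\lambda_2)^k}{1-(\lambda_1/\lambda_2)^k}\le-\frac12 ,$$

and so

$$T'(x)\le2kPu(\lambda_1^k+\lambda_2^k)+u^2\nu^2\le u^2(\nu^2-kP)<0.$$

This proves the formula for $N$.

Use $(\nu,\omega_2)$ as coordinates, noting that $\omega_1=(\nu+\omega_2)/(1+\omega_2)$. At $x=t$ the eigenvalues are $\lambda$, near $1$, and $d/\lambda$. By (1.2),

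$$(1-\lambda)(1-d/\lambda)=P\varepsilon^2.\tag{3.11}$$

Hence $\log\lambda=-\varepsilon^2Y$, where $Y$ is analytic in $(\nu,\omega_2,\varepsilon^2)$. For $\nu=\varepsilon=0$ we have $1-d=2\omega_1$, and so $Y=P/(1-d)=\omega_2/2$.

Put $q=d/\lambda^2$ and $b=\rho(1-q^k)/(\lambda-d/\lambda)$. By (1.4),

$$\log E=-k\varepsilon^2Y+\log\left\|\begin{bmatrix}1&\nu b\\0&q^k\end{bmatrix}\right\|_2=-k\varepsilon^2Y+\nu^2Z,\qquad Z=\frac{b^2}{2(1-q^{2k})}+O(\nu^2).$$

Since $|q|\le\frac12$, the function $Z$ is analytic, and its derivatives of any fixed order are bounded independently of $k$. We may therefore fix $\delta$ so that $\partial_\nu^2(\nu^2Z)$ is bounded below on $\mathcal Q$ by a positive absolute constant.

For each $\omega_2$, the function $\log E$ is then strictly convex in $\nu$, with a unique critical point, and this point satisfies $\nu=O(k\varepsilon^2)$. The minimum value $m(\omega_2)$ satisfies

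$$m=-k\varepsilon^2\big(\tfrac12\omega_2+o(1)\big),\qquad m'=-k\varepsilon^2\big(\tfrac12+o(1)\big).$$

The decreasing function $m$ meets the increasing function $k\log(\omega_2-1)$ exactly once in $[2-\delta,2]$, at a point tending to $2$. The remaining assertions follow. $\square$

**Lemma 3.7.** *A short minimizer tends to $0$ in Problem I and to $(\frac23,2)$ in Problem II.*

*Proof.* By (1.4), $1>E^2\ge\lambda^{2k}+tu^2\nu^2$, so $u\nu\to0$. In Problem I we have $d\ge0$, hence $u\ge\lambda^{k-1}$, and $\nu=\omega^2\to0$.

In Problem II, Lemma 3.6 and $\lambda^k\le E\le\min N$ give $1-\lambda\ge(1-o(1))\varepsilon^2$. The characteristic equation is

$$\Big(1-\frac{1-\lambda}{\omega_1}\Big)\Big(1-\frac{1-\lambda}{\omega_2}\Big)=t\lambda .$$

We have $\lambda\ge1-\omega_1$. This is clear if $\omega_1>1$, and otherwise follows from $\chi(1-\omega_1)\le0$. So both factors lie in $(0,1)$, and the first exceeds $t\lambda\ge\lambda-\varepsilon^2$. This gives $1/\omega_1\le1+\varepsilon^2/(1-\lambda)\le2+o(1)$.

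Consequently $q=d/\lambda^2\ge-\frac23$, and $u=\lambda^{k-1}\sum_{i<k}q^i\ge\lambda^{k-1}/3$. Thus $\nu\to0$. At any limit point, (3.11) gives $P\ge1-d=2\omega_1$. Hence $\omega_2=2$ and $\omega_1=\frac23$. $\square$

*Proof of Theorem 3.1.* Parts (a) and (b), and the first sentence of (c), are contained in Lemmas 3.6 and 3.5.

Consider a minimizer with $\omega_1\le\omega_2$ and apply Lemma 3.3. If it is short, then $\Phi\ge\frac12$, and it is the pair in (a) by Lemmas 3.7 and 3.6. If it is long, then $\Phi\le2$, and it is a pair in (b) by Lemma 3.4. Part (d) also follows from Lemma 3.3.

At all these pairs $N=E$, and $u\ne0$ at $x=t$. If there were a minimizer with $\omega_1>\omega_2$, the interchanged pair would also be a minimizer, and hence one of these pairs. By (1.3), $E$ would be strictly larger at the original pair, a contradiction. $\square$

## 4 Consequences for the SOR Operator and for Individual Matrices

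The lemmas of Section 3 single out the relevant candidates in Theorem 2.1.

**Theorem 4.1.** *For every $\rho_0\in(0,1)$ there is an $L$ such that, if $\rho\ge\rho_0$ and $k/\varepsilon\ge L$, each minimizer in Problem I is one of the following:*

- *the smallest positive root of $f_k$, in which case $\Phi\ge\frac12$;*
- *a parameter $\omega^{(j)}$ with $j\in\mathcal J$, in which case $\Phi\le2$.*

*As $k/\varepsilon\to\infty$, uniformly for $\rho\ge\rho_0$, the minimum is $(1+o(1))\min\{1,\Phi\}$.*

*Proof.* By Lemmas 3.3 and 3.4, it remains to identify a short minimizer $\hat\omega$. It tends to $0$ by Lemma 3.7 and is critical for $E$ by Lemma 2.3. In view of Lemma 2.2, it suffices to show that $E$ has at most one critical point in $(0,\hat\omega]$.

In the notation of (2.2), put

$$z=\tanh\phi,\quad\zeta=2k\phi,\quad T=\tanh\zeta,\quad S=1-T^2,\quad q=1-z^2,\quad a=t+z^2,\quad Q=\frac{zT}{2k}.$$

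Differentiation gives

$$\frac{dh}{d\phi}=\frac{2k(a+qQ)}{\sqrt{a(a-z^2S)}},\qquad\frac{d\gamma}{d\phi}=\frac1{\sqrt{1-\varepsilon^2q}} .$$

Hence $E'=0$ is equivalent to

$$\varepsilon^2=\Psi(\phi):=\frac{Q(2a+qQ)+az^2S/q}{(a+qQ)^2}.$$

On the interval considered, $\phi\to0$ and $t\to1$. Also $Q\le\phi^2$ and $dQ/d\phi=O(\phi)$, uniformly in $k$. Therefore

$$\Psi=\frac{\phi T}k\,\beta_1+\phi^2S\,\beta_2,\qquad\beta_i=1+o(1),\qquad \frac{d\beta_i}{d\phi}=O(\phi).$$

Using $\zeta S\le T$ and $2\zeta^2S\le1$, we find

$$2k\frac{d\Psi}{d\phi}=2(T+\zeta S)\beta_1+2(\zeta S-\zeta^2ST)\beta_2+O(\phi^2T)\ge(1-o(1))T>0 .$$

So $\Psi=\varepsilon^2$ has at most one solution there. $\square$

For an individual matrix $A$, the objective function in [3, (1.11)–(1.12)] is

$$N_A=\max\Big\{|1-\omega_1|^k,\ |1-\omega_2|^k,\ \max_i\sigma(s_i^2)\Big\}.$$

For SOR this equals $\|\mathcal L_\omega^k\|_2$. For MSOR it equals $\|\mathcal L_{\omega_1,\omega_2}^k\|_2$ whenever $M$ has a zero singular value.

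**Theorem 4.2.** *Let $0<X_0<\pi/2$. There is an $\varepsilon_0>0$ such that, for every matrix (1.1) with $\varepsilon\le\varepsilon_0$ and every $k\le X_0/\varepsilon$:*

- *the only minimizer of $N_A(\omega,\omega)$ is the smallest positive root of $f_k$;*
- *the only minimizer of $N_A(\omega_1,\omega_2)$ is the solution of (3.1) in $\mathcal Q$.*

*Both statements fail for every $X_0>\pi/2$.*

*Proof.* Take a sequence with $\varepsilon\to0$ and $X\le X_0$, so that $\ell\to\infty$ and $\Phi\to\infty$. Consider a minimizer of $N_A$ with $\omega_1\le\omega_2$. It satisfies $E\le\min N<1$.

For bounded $X$, Cases 1 and 2 of Lemma 3.3 need only $E<1$ to conclude that $\lambda^k\to1$. In Case 3, (3.7) gives $\sin(\vartheta/2)\le\varepsilon$ and $k\Gamma=O(1)$. Thus $k\vartheta\le2X_0+o(1)$ is bounded away from $\pi$, so $U_{k-1}(\xi_t)\gtrsim k$ and $E\gtrsim k$. Hence $k$ is bounded. Along a subsequence with constant $k$ we get $E\to2k+\sqrt{4k^2+1}>1$, so Case 3 does not occur.

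The proof of Lemma 3.7 now applies unchanged. It places the minimizer in $(0,1)$ for SOR and in $\mathcal Q$ for MSOR. On these sets $N_A=N=\max\{\sigma(0),E\}$, so Theorems 4.1 and 3.1 identify it. Pairs with $\omega_1>\omega_2$ are excluded as before.

For the last assertion, let $\varepsilon\to0$ and $k\varepsilon\to X_1\in(\pi/2,X_0)$, and take the $1\times1$ matrix $M=[\rho]$. The parameters named in the theorem give $N_A=N\to1$. The choice $\eta=0$, $\vartheta=\pi/k$ gives $W(\xi_t)=0$ and $\cosh(\Gamma/2)=\rho^{-1}\cos(\pi/2k)$. For this choice,

$$N_A=e^{-k\Gamma}\to\exp\Big(-\sqrt{4X_1^2-\pi^2}\Big)<1.\qquad\square$$

## 5 Concluding Remarks

As $k$ grows, the optimal parameters jump from one region to another. Let $\varepsilon\to0$, and for a fixed $\alpha$ let

$$2k\varepsilon=\log\frac1\varepsilon+\frac12\log\log\frac1\varepsilon+\log(2\sqrt e)+\alpha+o(1).$$

Then $\Phi\to e^{-\alpha}$. If $\alpha<0$, Lemmas 3.3 and 3.7 show that the minimizers of Problems I and II tend to $0$ and $(\frac23,2)$. If $\alpha>0$, they tend to $2$ and $(2,2)$. Hadjidimos and Neumann [3, Section 5] suggested, on the basis of examples, starting with a pair near $(\frac23,2)$ when $\rho$ is close to $1$. The formula above gives the run length up to which the best constant pair stays near that point.

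At Young's parameter, (1.5) gives the classical value

$$N(\omega_b,\omega_b)=\Big(\frac{2k}\rho+\sqrt{\frac{4k^2}{\rho^2}+1}\Big)(\omega_b-1)^k .$$

For fixed $\rho$ and $k\to\infty$, both minima are asymptotic to $\sqrt{e/(2k\varepsilon)}$ times this value. In particular, the second parameter brings no gain to leading order. By Lemma 3.2, the asymptotic minimum is attained by the closed-form choice

$$\omega=\frac2{1+\sqrt{1-\tilde t}},\qquad\tilde t=\frac{t}{1-\varepsilon/(2k)} .$$

Theorem 2.1 holds without restriction. The constants $L$, $\delta$ and $\varepsilon_0$ in the other theorems have not been computed. For $k\ge2$, Problem II is not settled here when $k/\varepsilon<L$, nor uniformly as $\rho\to0$.
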